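# Sharp Limits for Conditional Prediction Post Model Selection in Gaussian Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** One of $M$ least-squares models, each with at most $k$ parameters, is to be selected from a Gaussian sample of size $n$ with arbitrary unknown covariance. Regret is the log-ratio of mean-squared prediction errors, conditional on the sample. We find its asymptotic minimax value, in the worst case over collections of models, as $M\to\infty$.

Against the model that is best on average, and if $\log M=O(n-k)$, the value is the positive root of $\Delta-1+e^{-\Delta}=2\log M/(n-k)$. Against the model that is best for the given sample, and if $k/n\to\gamma\in(0,1)$ and $\log M=o(n)$, the value among selectors based on residual sums of squares is
$$2\sqrt{\Big(1+\frac{\gamma^2}{3}-\frac{\gamma^3}{27}\Big)\frac{\log M}{n-k}}.$$
Generalized cross-validation fails to attain the second value, while a randomized version of it attains each of the two. Matching results hold for prediction intervals centered at a selected model.

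## 1 Problem statement

We ask how well one can select a model for prediction when the candidates are both numerous and complex.

*Example.* The simulations in Leeb (2008a) use 1300 observations to choose among $2^{20}$ models with up to 1000 regressors.

For a collection $\mathcal M$ of $M$ models, the largest of which has $k$ parameters, put
$$d=n-k,\qquad L=\log M,\qquad r=\sqrt{L/d}.$$
Let $\rho^2(m)$ be the mean-squared prediction error of model $m$ given the training sample, and let $m_*$ minimize it. Leeb (2008a, 2009) studies the selector $\hat m$ that minimizes a variant of generalized cross-validation (GCV). For every Gaussian data-generating process, he proves that
$$P\Big(\log\frac{\rho^2(\hat m)}{\rho^2(m_*)}>\epsilon\Big)\le 6\exp\Big[L-\frac d{16}\,\frac{\epsilon^2}{\epsilon+16}\Big].\tag{1}$$
For small $r$, this guarantees a regret of about $16r$.

*Problem.* What is the smallest regret that can be guaranteed in terms of $n$, $k$ and $M$? Does GCV achieve it?

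## 2 Overview of results

We let $n\to\infty$ under one of two conditions, of which the second implies the first for large $n$.

- **(A)** $2\le k\le n-2$, $L\to\infty$ and $L=O(d)$.
- **(B)** $k/n\to\gamma\in(0,1)$, $L\to\infty$ and $L=o(n)$.

Define $\psi(t)=(t-1+e^{-t})/2$, and let $\Delta>0$ solve $\psi(\Delta)=L/d$. Then $\Delta\asymp r$ under (A), and $\Delta\sim2r$ under (B). Further, let
$$\kappa=1-\frac\gamma3,\qquad T=\gamma+\kappa^3=1+\frac{\gamma^2}3-\frac{\gamma^3}{27},\qquad C_\gamma=1+\sqrt{T-\kappa}-\sqrt{1-\kappa}.$$
Strict concavity of the square root gives $C_\gamma>\sqrt T$.

Call a selector *RSS-based* if it sees the data only through the candidates' residual sums of squares. It may be randomized. This class contains GCV, $S_p$, AIC, AICc, FPE and BIC, and any greedy search of $\mathcal M$ by these criteria. Let $m_0$ minimize $E\rho^2(m)$. In the worst case over collections and data-generating processes, we obtain the following.

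| Benchmark | Selectors | Condition | Asymptotic regret |
|---|---|---|---|
| $m_0$ | all | (A) | minimax value $\Delta$ |
| $m_*$ | RSS-based | (B) | minimax value $2\sqrt T\,r$ |
| $m_*$ | GCV | (B) | at least $2C_\gamma r$ |

At $\gamma=10/13$, the ratio in the example, the constant 16 can thus be lowered to about 2.17. No RSS-based selector does better, no selector of any kind gets below 2, and GCV stays above 2.30.

### Relation to earlier work

Breiman and Freedman (1983) and Leeb (2008b, 2009) give the law of the conditional error of a single model. Bates, Hastie and Tibshirani (2024) show that cross-validation does not track the fluctuations of this error. The constant $T$ comes from the joint behavior of these quantities across models.

For a fixed dictionary of predictors, selectors are known to lose order $\sqrt{L/n}$ (Juditsky, Rigollet and Tsybakov, 2008). In sparse regression, Verzelen (2012) shows that the minimax risk grows exponentially in $L/n$, with unspecified constants. Guo et al. (2024) find a sharp constant for isotropic design and $L=o(n)$. None of these results treats least-squares fits that use up a fixed fraction of the sample. To our knowledge, (1) is the best published guarantee for our problem.

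Averaging predictors can give faster rates than selecting one (Leung and Barron, 2006; Bellec, 2018; Peng, 2026; Høgsgaard, Rebeschini and Wegel, 2026). Our lower bounds concern selection only.

We borrow three ideas. Gibbs sampling of predictors and integration over temperatures are used by Catoni (2007). Comparison with a rule trained on a subsample appears in Negrea et al. (2019). Lemma 6 adapts arguments of Chatterjee (2005, 2009) and of Nourdin, Peccati and Viens (2014).

## 3 The data-generating process and the candidate models

The setting is that of Leeb (2009). We observe $n$ independent copies of
$$y=\sum_{j\ge1}x_j\theta_j+u.\tag{2}$$
Here $x_1=1$, the other regressors and $u$ are jointly non-degenerate Gaussian, and the series converges in $L_2$. All parameters are unknown and otherwise unrestricted. Suprema over $P$ range over these processes. The symbols $o(\cdot)$, $o_P(\cdot)$ and $O_P(\cdot)$ are uniform over them, and over collections with the given $k$ and $M$.

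Each model contains the intercept and is fitted by least squares. Put $d_m=n-|m|$. Given the sample, the error of the predictor $\hat y^{(f)}(m)$ is $N(\nu(m),\delta^2(m))$, so that $\rho^2(m)=\nu^2(m)+\delta^2(m)$. Let $m_\circ$ minimize $\delta^2(m)$. The selector $\hat m$ in (1) minimizes
$$\hat\rho^2(m)=\frac{\mathrm{RSS}(m)}{d_m}\,\frac n{d_m+1}.$$

We use the following geometric description. Let $\mathbb H$ be the span of the centered response and the centered regressors occurring in $\mathcal M$, with covariance as inner product. Put $N=n-1$. After an orthogonal transformation of its rows, the centered sample is a standard Gaussian matrix $G:\mathbb H\to\mathbb R^N$, independent of the sample means.

Let $A_m\subset\mathbb H$ be spanned by the regressors of $m$, and let $\Pi_m$ project onto it. Write the component of $y$ orthogonal to $A_m$ as $\sigma(m)w_m$, with $\|w_m\|=1$. Let $X_m$ be the image under $G$ of an orthonormal basis of $A_m$. Put $e_m=Gw_m$ and $K_m=X_mX_m^\top$, and let $Q_m$ project onto the kernel of $K_m$. With $K_m^+$ the Moore–Penrose inverse,
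$$\frac{\mathrm{RSS}(m)}{\sigma^2(m)}=e_m^\top Q_me_m\sim\chi^2_{d_m},\qquad \frac{\delta^2(m)}{\sigma^2(m)}=1+e_m^\top K_m^+e_m\sim1+\frac{\chi^2_{|m|-1}}{\chi^2_{d_m+1}}.\tag{3}$$
These laws are given in Leeb (2009, Proposition 2.1), and the three chi-square variables are independent. Moreover, given $G$, we have $\nu(m)\sim N(0,\delta^2(m)/n)$.

## 4 An observation on pairs of models

Call a family of random variables *regular* if its members are centered $C^2$ functions of a standard Gaussian vector, with gradients of norm $O(n^{-1/2})$ and Hessians of operator norm $O(n^{-1})$, uniformly.

**Lemma 1.** *Assume (B), and put $\mu_m=\log(\sigma^2(m)N/d_m)$. There are regular families $(\xi_m)$ and $(\eta_m)$ such that, simultaneously for all $m$,*
$$\log\hat\rho^2(m)=\mu_m+\xi_m+O_P(r^2),\qquad \log\delta^2(m)=\mu_m+\eta_m+O_P(r^2).\tag{4}$$
*The second expansion also holds for $\log\rho^2(m)$. For two models $m,m'$, let*
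$$b=\frac{d_m}N,\quad b'=\frac{d_{m'}}N,\quad c=\langle w_m,w_{m'}\rangle,\quad \omega=\frac{\operatorname{tr}\Pi_m\Pi_{m'}}N,\quad t=\frac1{1-\omega},$$
*and let $S=(b+b'+bb')t^2-2bb't^3$. Uniformly over all pairs,*
$$\frac N2\operatorname{Cov}(\xi_m,\xi_{m'})=c^2t+o(1),\qquad \frac N2\operatorname{Cov}(\eta_m,\eta_{m'})=c^2(t-S)+o(1).\tag{5}$$
*Consequently,*
$$\operatorname{Var}(\eta_m-\eta_{m'})-\operatorname{Var}(\xi_m-\xi_{m'})\le\frac{4(T-1)+o(1)}d.\tag{6}$$

For a single model, the true error fluctuates less than its estimate. For differences between overlapping models the order can be reversed. Equality in (6) holds when $c=1$ and the two models share all but $d\gamma/(3-\gamma)$ of their $k$ regressors, the others being independent. Among many such models, some predict unusually well, by more than the spread of their GCV values would suggest.

The factor $t$ also appears in the mean risk of least-squares ensembles (LeJeune, Javadi and Baraniuk, 2020).

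## 5 Selecting a model by tempered GCV

For $\lambda\ge0$, define a distribution on $\mathcal M$ by
$$\pi_\lambda(m)=\frac{\hat\rho^2(m)^{-\lambda}}{Z(\lambda)},\qquad Z(\lambda)=\sum_m\hat\rho^2(m)^{-\lambda}.$$
Fix $\Lambda<d/2$. For $i=1,\dots,\lceil L\rceil$, independently draw $\lambda_i$ uniformly from $[0,\Lambda]$ and then $m_i$ from $\pi_{\lambda_i}$. Select the draw that minimizes
$$\tilde\rho_i^2=\frac{\hat\rho^2(m_i)}{1-2\lambda_i/d}.$$
Write $\tilde m$ for the selected model and $\tilde\rho^2$ for the minimum. This selector is RSS-based.

Put $t_\lambda=-\log(1-2\lambda/d)$ and $\Lambda_0=d(1-e^{-\Delta})/2$.

**Proposition 2.** *Assume (A), and let $\Lambda\le\Lambda_0$ with $\Lambda\asymp\Lambda_0$. Set*
$$B=\frac{L-\log Z(\Lambda)}\Lambda+\frac1\Lambda\int_0^\Lambda t_\lambda\,\mathrm d\lambda .$$
*Then*
$$\log\rho^2(\tilde m)\le\log\tilde\rho^2+o_P(r)\qquad\text{and}\qquad\log\tilde\rho^2\le B+o_P(r).$$

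In effect, sampling from $\pi_\lambda$ costs at most $2\lambda$ degrees of freedom, however the models overlap.

**Theorem 3.** *The following bounds hold uniformly over collections and over the processes (2).*

*(i) Under (A), the choice $\Lambda=\Lambda_0$ gives*
$$\log\frac{\rho^2(\tilde m)}{\rho^2(m_0)}\le\Delta+o_P(r).$$

*(ii) Under (B), the choice $\Lambda=\Lambda_0/\sqrt T$ gives*
$$\log\frac{\rho^2(\tilde m)}{\rho^2(m_*)}\le2\sqrt T\,r+o_P(r).$$

*The same bounds hold for $\log(\tilde\rho^2/\delta^2(m_0))$ and $\log(\tilde\rho^2/\delta^2(m_\circ))$, respectively.*

Part (i) allows nearly saturated models, $k/n\to1$, and collections whose size is exponential in $d$.

## 6 Other model selectors

**Theorem 4.** *Fix $\epsilon\in(0,1)$. In each of the following cases there are collections of $M$ models, each with $k$ parameters, for which the stated limit holds.*

*(i) Under (A), with the infimum over all selectors, randomized or not,*
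$$\inf_{\check m}\sup_PP\Big(\log\frac{\rho^2(\check m)}{\rho^2(m_0)}>(1-\epsilon)\Delta\Big)\to1 .$$

*(ii) Under (B), with the infimum over all RSS-based selectors,*
$$\inf_{\check m}\sup_PP\Big(\log\frac{\rho^2(\check m)}{\rho^2(m_*)}>(1-\epsilon)\,2\sqrt T\,r\Big)\to1 .$$

*(iii) Under (B), for the GCV selector,*
$$\sup_PP\Big(\log\frac{\rho^2(\hat m)}{\rho^2(m_*)}>(1-\epsilon)\,2C_\gamma r\Big)\to1 .$$

*All three statements remain true with $\delta^2$ in the numerator.*

Since the models have equal size, $\hat m$ simply minimizes RSS. Part (iii) therefore also applies to $S_p$, AIC, AICc, FPE and BIC. No penalty on model size can close the gap between $C_\gamma$ and $\sqrt T$.

## 7 Prediction intervals post model selection

Fix $\alpha\in(0,1)$, and let $q$ be the $1-\alpha/2$ quantile of the standard normal distribution. The infeasible interval based on model $m$ has half-length $q\delta(m)$.

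**Corollary 5.** *Fix $\epsilon\in(0,1)$ and assume (B).*

*(i) With $\Lambda$ as in Theorem 3(ii), consider the interval*
$$\hat y^{(f)}(\tilde m)\pm q\,e^{\epsilon r}\tilde\rho .$$
*With probability tending to one, uniformly, its conditional coverage is at least $1-\alpha$ and its half-length is at most $q\,\delta(m_\circ)\exp(\sqrt T\,r+2\epsilon r)$.*

*(ii) Take the collection of Theorem 4(ii). Consider any interval centered at $\hat y^{(f)}(\check m)$, where $\check m$ is RSS-based and the half-length is a function of the training sample. For some sequence of processes, with probability tending to one, its conditional coverage is below $1-\alpha$ or its half-length exceeds $q\,\delta(m_\circ)\exp((1-\epsilon)\sqrt T\,r)$.*

*Under (A), both statements hold with $m_0$ and $\Delta/2$ in place of $m_\circ$ and $\sqrt T\,r$. Here $\Lambda=\Lambda_0$, the collection is that of Theorem 4(i), and $\check m$ is arbitrary.*

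*Proof.* A half-length of $q\delta+|\nu|$ suffices for coverage $1-\alpha$. Since $\tilde m$ is independent of the sample means, $|\nu(\tilde m)|/\delta(\tilde m)=O_P(n^{-1/2})=o_P(r)$. Now apply Proposition 2 and Theorem 3. Conversely, coverage $1-\alpha$ requires a half-length of at least $q\delta(\check m)$, so Theorem 4 gives (ii). ∎

## 8 Conclusion

Under (B), the rate in (1) cannot be improved by any selector. Its best constant among RSS-based selectors is $2\sqrt T$, and choosing the empirically best model does not achieve it.

Our results are asymptotic, and the lower bounds concern worst-case collections. One case is not settled. For selectors that use more than the RSS values and compete with $m_*$, Theorems 3(ii) and 4(i) place the constant in $[2,2\sqrt T]$. Since $T<35/27$, the endpoints differ by less than 14 percent.

## Appendix A. Proof of Proposition 2

### The first inequality

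Fix $\epsilon\in(0,1)$ and $\lambda\le\Lambda_0$, so that $t_\lambda\le\Delta=O(r)$. Call $m$ *overfitted* if
$$\log(\delta^2(m)/\hat\rho^2(m))>t_\lambda+\epsilon r .$$
This property and $\pi_\lambda$ are measurable with respect to $\mathcal G=\sigma(G^\top G)$.

Let $h$ be even with $h/d\to h_0$, where $h_0>0$ is a small constant depending only on $\epsilon$ and $\sup r$. Then $h^{-1/2}=o(r)$. A superscript $-$ marks quantities computed without the last $h$ rows of $G$. The constants $C$ below do not depend on $m$ or $\lambda$.

*Step 1: deleting rows.* Let $v_m\in\mathbb H$ be $y$ minus its fitted predictor, so that $\|v_m\|^2=\delta^2(m)$. Let $E_m$ be the sum of squares of the last $h$ entries of $Gv_m^-$. Given the other rows,
$$E_m/\|v_m^-\|^2\sim\chi_h^2.\tag{7}$$

Given $\mathcal G$, the law of $G$ is invariant under rotations of $\mathbb R^N$. Hence the columns of $F=X_m(X_m^\top X_m)^{-1/2}$, together with $Gv_m/\|Gv_m\|$, form a uniformly distributed orthonormal frame that is independent of $\mathcal G$.

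Let $\beta_m$ be the coefficient vector from regressing $Gv_m$ on $F$ in the retained rows. In coordinates of $A_m$,
$$v_m^--v_m=-(X_m^\top X_m)^{-1/2}\beta_m,\qquad \|\beta_m\|^2=E_m-(\mathrm{RSS}(m)-\mathrm{RSS}^-(m)).$$
The second identity follows by computing $\|Gv_m^-\|^2$ in two ways.

Put $g_m=h(N-d_m)/(N(d_m-h))\le h/(d-h)$. Combine (7), the laws (3) for both sample sizes, and $\mathrm{RSS}(m)-\mathrm{RSS}^-(m)\sim\sigma^2(m)\chi^2_h$. For each $m$, this gives
$$\frac{E_m}{h\hat\rho^2(m)}=1+g_m+O_P(h^{-1/2}),\qquad\frac{\|\beta_m\|^2}{d_m\hat\rho^2(m)}=g_m+O_P(h^{-1/2}).\tag{8}$$
Both ratios are functions of the frame, so (8) also holds conditionally on $\mathcal G$. Likewise, $R_m=\mathrm{RSS}^-(m)/\mathrm{RSS}(m)$ has the conditional law $\mathrm{Beta}((d_m-h)/2,h/2)$.

*Step 2: overfitted models do too well on the deleted rows.* Suppose first that $|m|\ge2$. Given $\mathcal G$, the direction of $\beta_m$ is uniform. Thus $\Theta_m=\|v_m^--v_m\|^2/\|\beta_m\|^2$ has the unconditional law $1/\chi^2_{d_m+1}$.

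Let $\Omega\in\mathcal G$ be the event that
$$P\Big(\Theta_m\ge\frac1{d_m(1+C_0r)}\,\Big|\,\mathcal G\Big)\ge\frac12\quad\text{for all such }m .$$
Markov's inequality, a chi-square tail bound and a union bound give $P(\Omega)\to1$, for a constant $C_0$ depending only on $\sup r$.

On $\Omega$, the symmetry $\beta_m\mapsto-\beta_m$ shows that, with conditional probability at least $1/4$, this bound on $\Theta_m$ holds together with $\langle v_m,v_m^--v_m\rangle\ge0$. In that case
$$\|v_m^-\|^2\ge\delta^2(m)+\frac{\|\beta_m\|^2}{d_m(1+C_0r)}.\tag{9}$$
For $|m|=1$, we have $\beta_m=0$ and (9) is trivial.

Now let $m$ be overfitted, let (9) hold, and let the remainders in (8) be at most $Ch^{-1/2}$ in absolute value. By concavity of the logarithm,
$$\log\frac{h\|v_m^-\|^2}{E_m}\ge\log\frac{e^{t_\lambda+\epsilon r}+g_m/(1+C_0r)}{1+g_m}-o(r)\ge\frac{t_\lambda+\epsilon r-C_0g_mr}{1+g_m}-o(r).$$
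For small $h_0$ and large $n$, this is at least $t^*=t_\lambda+\epsilon r/2$. So the event $H_m=\{E_m\le he^{-t^*}\|v_m^-\|^2\}$ occurs.

*Step 3: deleting rows changes the weights little.* Define
$$a_m=\exp\{-\lambda(\log R_m-E\log R_m)\},\qquad\pi^-(m)=\frac{\pi_\lambda(m)a_m}{\sum_{m'}\pi_\lambda(m')a_{m'}}.$$
Then $\pi^-(m)$ is proportional to a non-random multiple of $\mathrm{RSS}^-(m)^{-\lambda}$. It therefore depends only on the retained rows.

The variable $-\log R_m$ is distributed as a sum of $h/2$ independent exponentials with rates $(d_m-h)/2+i$, for $0\le i<h/2$. It follows that $\operatorname{Var}(\log a_m\mid\mathcal G)=O(L)$ and
$$E(a_m\mid\mathcal G)\le e^{h\psi(t')},\qquad t'=-\log\Big(1-\frac{2\lambda}{d-h}\Big).$$
Since $2\lambda/d$ is $O(r)$ and bounded away from one, we have $t'\le t_\lambda+\epsilon r/4$ for small $h_0$.

*Step 4: conclusion.* For large $C$, each of the following has conditional probability at most $1/32$:

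- a remainder in (8) exceeds $Ch^{-1/2}$ in absolute value;
- $\log a_m<-C\sqrt L$;
- $\sum_{m'}\pi_\lambda(m')a_{m'}>32e^{h\psi(t')}$.

Hence, on $\Omega$, every overfitted $m$ satisfies
$$E\big(\pi^-(m)1_{H_m}\mid\mathcal G\big)\ge\tfrac1{256}\,\pi_\lambda(m)\,e^{-h\psi(t')-C\sqrt L}.$$
On the other hand, (7) and Chernoff's bound give $E\sum_m\pi^-(m)1_{H_m}\le e^{-h\psi(t^*)}$. Because $\psi$ is convex with $\psi(0)=0$, we obtain
$$E\big[1_\Omega\,\pi_\lambda(\text{overfitted})\big]\le256\,e^{C\sqrt L-h\psi(\epsilon r/4)}\le e^{-c_1L}$$
for some $c_1>0$ and large $n$, uniformly in $\lambda$.

So with probability tending to one, none of the $\lceil L\rceil$ draws is overfitted. Finally, $\rho^2(\tilde m)/\delta^2(\tilde m)\sim1+\chi^2_1/n$.

### The second inequality

The $\pi_\lambda$-mean of $\log\hat\rho^2$ is $-(\log Z)'(\lambda)$, and $\log Z(0)=L$. Given the data, the variables $\log\tilde\rho_i^2$ are therefore independent with mean $B$.

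They are bounded below by $\log\hat\rho^2(\hat m)$, and $B-\log\hat\rho^2(\hat m)\le L/\Lambda+\Delta\le Cr$. By Markov's inequality, the probability that all of them exceed $B+\epsilon r$ is at most $(C/(C+\epsilon))^L$, which tends to zero. ∎

## Appendix B. Proof of Lemma 1, and a comparison inequality

The proof uses only that $w_m\perp A_m$. It therefore also applies when different models have different responses, as in Appendix D.

*Step 1: construction.* Let $c_0=(1-\sqrt\gamma)^2/4$. The singular values of an $N\times p$ standard Gaussian matrix, $p\le N$, lie within $\sqrt p+a$ of $\sqrt N$ with probability at least $1-2e^{-a^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Since $L=o(n)$, the following holds for all $m$ outside an event of exponentially small probability: $\|e_m\|^2\le4N$, and the nonzero eigenvalues of $K_m/N$ lie in $[c_0,9]$.

Choose smooth, compactly supported functions $f_0,f_1,\varphi$ such that

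- $f_0(0)=1$, and $f_0=0$ on $[c_0,9]$;
- $f_1(0)=0$, and $f_1(x)=1/x$ on $[c_0,9]$;
- $\varphi=1$ on $[0,4]$.

With $\bar e=\varphi(\|e_m\|^2/N)\,e_m/\sqrt N$, define
$$q_i=\bar e^\top f_i(K_m/N)\,\bar e,\qquad\xi_m=(q_0-Eq_0)/b,\qquad\eta_m=b\,(q_1-Eq_1).$$

The matrix $f_i(XX^\top)$ is a block of $\tilde f(\mathcal X)$, where $\tilde f(x)=f_i(x^2)$ and $\mathcal X=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$. Write $\tilde f(\mathcal X)$ as a Fourier integral of $e^{\mathrm is\mathcal X}$. Duhamel's formula then bounds its first two derivatives in Frobenius norm, independently of the dimension. Thus $q_i$ has bounded first and second derivatives as a function of $G/\sqrt N$, and both families are regular.

Gaussian concentration gives $\max_m(|\xi_m|+|\eta_m|)=O_P(r)$. By (3) and Cauchy–Schwarz, $Eq_0=b+O(1/n)$ and $1+Eq_1=1/b+O(1/n)$. Expanding the logarithms yields (4). The claim for $\rho^2$ follows from $\max_m\nu^2(m)/\delta^2(m)=O_P(L/n)$.

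*Step 2: reduction to traces.* Fix $m$ and $m'$, and use primes for the latter. Replacing $\bar e$ by $e/\sqrt N$ causes an exponentially small error in $L_2$.

Resample $G$ independently on the span of $w_m$ and $w_{m'}$, and let $\tilde X,\tilde X',\tilde K,\tilde K'$ be the resulting matrices. They have the original joint law and are independent of $(e,e')$. Also, $e$ is independent of $(X,\tilde X)$, and $E\|X-\tilde X\|_F^2\le4N$.

The matrix $W=f_i(K/N)-f_i(\tilde K/N)$ therefore satisfies $E\|W\|_F^2=O(1)$ and $E\operatorname{tr}W=0$. The Gaussian Poincaré inequality gives $\operatorname{Var}\operatorname{tr}f_i(K/N)=O(1)$. Hence $e^\top We/N$ has $L_2$ norm $O(1/N)$, and the same holds for $m'$.

We may thus replace $K,K'$ by $\tilde K,\tilde K'$ and condition on them. Since $\operatorname{Cov}(e,e')=cI$,
$$\frac N2\operatorname{Cov}(q_i,q_j')=c^2\,\Xi_{ij}+o(1),\qquad\Xi_{ij}=\frac1NE\operatorname{tr}f_i(K/N)f_j(K'/N).\tag{10}$$

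*Step 3: the traces.* It suffices to treat sequences along which $b$, $b'$ and $\omega$ converge.

Using principal vectors of $A_m$ and $A_{m'}$, write $K=\sum_l\zeta_l\zeta_l^\top$ and $K'=\sum_l\zeta_l'\zeta_l'^\top$, padding the shorter list with zero vectors. The pairs $(\zeta_l,\zeta'_l)$ are independent, with $\operatorname{Cov}(\zeta_l,\zeta_l')=c_lI$ and $\sum c_l^2=N\omega$.

For $z,z'>0$, let $R=(K/N+z)^{-1}$ and $R'=(K'/N+z')^{-1}$. By the Marčenko–Pastur theorem, $\operatorname{tr}R/N\to g$ in probability, where
$$zg+(1-b)a=1,\qquad a=g/(1+g).$$
Define $g'$ and $a'$ in the same way. From $I=zR+RK/N$ we get
$$\frac{\operatorname{tr}R'}N=z\,\frac{\operatorname{tr}R'R}N+\frac1{N^2}\sum_l\zeta_l^\top R'R\,\zeta_l .$$

Let $R_l,R_l'$ be the resolvents with the $l$th pair omitted. The Sherman–Morrison formula gives
$$R\zeta_l=\frac{R_l\zeta_l}{1+\zeta_l^\top R_l\zeta_l/N},\qquad R'\zeta_l=R_l'\zeta_l-\frac{\zeta_l'^\top R_l'\zeta_l/N}{1+\zeta_l'^\top R_l'\zeta_l'/N}\,R_l'\zeta_l' .$$
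Each normalized bilinear form is within $O(N^{-1/2})$ of its conditional mean in every $L_p$. Omitting a pair changes normalized traces by $O(1/N)$. So any limit point $J$ of $E\operatorname{tr}R'R/N$ satisfies
$$g'=zJ+\frac{J}{1+g}\,(1-b-\omega a'),\qquad\text{that is,}\qquad zz'J=\frac{zg\,z'g'}{1-\omega aa'}.$$

Consider the probability measures $I_1\times I_2\mapsto N^{-1}E\operatorname{tr}1_{I_1}(K/N)1_{I_2}(K'/N)$. Any weak limit is supported on $(\{0\}\cup[c_0,9])^2$, and it integrates $zz'/((z+x)(z'+x'))$ to $zz'J$. On this support, $z/(z+x)$ is analytic near $z=0$ and equals $f_0(x)+zf_1(x)+O(z^2)$. Thus $\Xi_{00}$ and $\Xi_{11}$ converge to the coefficients of $1$ and $zz'$ in the Taylor series of $zz'J$.

The equation for $g$ gives $a=1-z/b+O(z^2)$, and hence $zg\,a^l=b+z(1/b-l-1)+O(z^2)$. Therefore
$$\Xi_{00}\to bb't,\qquad\Xi_{11}\to\sum_{l\ge0}\omega^l\Big(\frac1b-l-1\Big)\Big(\frac1{b'}-l-1\Big)=\frac{t-S}{bb'}.$$
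Here we used $\sum(l+1)\omega^l=t^2$ and $\sum(l+1)^2\omega^l=2t^3-t^2$. Together with (10), this proves (5).

*Step 4: the extremal pair.* For $m=m'$, we have $t=1/b$ and $S=1$. So the left side of (6) equals $4(c^2S-1)/N+o(1/n)$.

Put $\beta=d/N$, which tends to $1-\gamma$. Since $\omega\le1-\max(b,b')$, both $b$ and $b'$ lie in $[\beta,1/t]$. For fixed $t$, the expression $S$ is affine in each of them, so it is largest at a corner. With $x=\beta t$, the corner values of $\beta S$ are
$$\beta,\qquad(1+\beta)x-x^2\le\Big(\frac{1+\beta}2\Big)^2,\qquad(2+\beta)x^2-2x^3\le\Big(\frac{2+\beta}3\Big)^3 .$$
The last bound is the largest, and it tends to $\kappa^3$. Since $c^2\le1$ and $\kappa^3-(1-\gamma)=T-1$, inequality (6) follows. ∎

**Lemma 6.** *Assume (B). Let $U$ and $V$ be regular families on a common index set of size at most $M$.*

*(a) Let $\mu_m$ be arbitrary constants and $0\le\lambda=O(\sqrt{nL})$. Put $\Phi(U)=\log\sum_me^{-\lambda(\mu_m+U_m)}$. Then*
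$$\Phi(U)-\Phi(V)\le\frac{\lambda^2}4\max_{m,m'}\big\{\operatorname{Var}(U_m-U_{m'})-\operatorname{Var}(V_m-V_{m'})\big\}+o_P(L).$$

*(b) Suppose that the index set has size $e^{(\theta+o(1))L}$, and that $\operatorname{Var}(U_m-U_{m'})=(4v+o(1))/d$ uniformly over $m\ne m'$, with constants $\theta,v>0$. Then*
$$\min_mU_m=-2\sqrt{\theta v}\,r+o_P(r).$$

*Proof.* Write $U=U(G)$, let $G'$ be an independent copy of $G$, and set
$$\Gamma^U_{mm'}=\int_0^1\big\langle E_{G'}\nabla U_m(sG+\sqrt{1-s^2}\,G'),\ \nabla U_{m'}(G)\big\rangle\,\mathrm ds .$$
The Gaussian covariance identity gives $E[U_mf(U)]=\sum_{m'}E[\Gamma^U_{mm'}\partial_{m'}f(U)]$ for smooth Lipschitz $f$. In particular, $E\Gamma^U=\operatorname{Cov}(U)$.

By regularity, each entry of $\Gamma^U$ is $O(n^{-3/2})$-Lipschitz in $G$. Gaussian concentration gives
$$E\max_{m,m'}|\Gamma^U_{mm'}-E\Gamma^U_{mm'}|=O(\sqrt L\,n^{-3/2})=o(1/n).$$

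Take independent copies of $U$ and $V$, and put $W_s=\sqrt s\,U+\sqrt{1-s}\,V$. Let $p$ be the probability vector proportional to $e^{-\lambda(\mu_m+W_{s,m})}$. Then
$$\frac{\mathrm d}{\mathrm ds}E\Phi(W_s)=\frac{\lambda^2}2E\sum_{m,m'}(p_m1_{m=m'}-p_mp_{m'})(\Gamma^U_{mm'}-\Gamma^V_{mm'}).$$
The coefficients in this sum have total absolute value at most 2. Replacing each $\Gamma$ by its mean therefore costs $o(\lambda^2/n)=o(L)$. What remains is
$$\frac{\lambda^2}4E\sum_{m,m'}p_mp_{m'}\big\{\operatorname{Var}(U_m-U_{m'})-\operatorname{Var}(V_m-V_{m'})\big\}.$$
This proves (a) in expectation. Both $\Phi(U)$ and $\Phi(V)$ are $O(\sqrt L)$-Lipschitz in the underlying Gaussian vector, so (a) also holds in probability.

For (b), let the $V_m$ be independent $N(0,2v/d)$, for which the claim is classical. Apply (a) in both directions, with $\mu=0$ and $\lambda=AL/r$. Since $|\Phi(U)/\lambda+\min U|\le r/A$, and likewise for $V$, letting $A\to\infty$ completes the proof. ∎

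## Appendix C. Proof of Theorem 3

By Proposition 2, it suffices to bound $B$.

(i) Put $a=1-e^{-\Delta}$, so that $2L/d=\Delta-a$. Then
$$\frac L{\Lambda_0}+\frac1{\Lambda_0}\int_0^{\Lambda_0}t_\lambda\,\mathrm d\lambda=\frac{\Delta-a}a+\frac{a-(1-a)\Delta}a=\Delta .$$
By (3), we also have
$$-\Lambda_0^{-1}\log Z(\Lambda_0)\le\log\hat\rho^2(m_0)=\log\delta^2(m_0)+O_P(d^{-1/2}),$$
and $d^{-1/2}=o(r)$.

(ii) Here $\Lambda\sim dr/\sqrt T$, so $\Lambda r^2=o(L)$. Apply (4), (6) and Lemma 6(a) with $\lambda=\Lambda$:
$$\log Z(\Lambda)=\Phi(\xi)+o_P(L)\ge\Phi(\eta)-\frac{\Lambda^2(T-1)}d-o_P(L).$$
By (4) again, $\Phi(\eta)\ge-\Lambda\log\delta^2(m_\circ)-o_P(L)$. The integral term in $B$ equals $\Lambda/d+o(r)$. Hence
$$B\le\log\delta^2(m_\circ)+\frac L\Lambda+\frac{T\Lambda}d+o_P(r)=\log\delta^2(m_\circ)+2\sqrt T\,r+o_P(r).\qquad∎$$

## Appendix D. Proof of Theorem 4

We put a prior on the data-generating process and show that the stated event has average probability tending to one. It suffices to treat small $\epsilon$, with $\delta^2$ in the numerator.

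### A reduction

Let $z\in\mathbb R^j$ and $g_1,\dots,g_M\in\mathbb R^s$ be independent standard normal vectors, where $j\ge1$ and $1+j+s=k$. In the *auxiliary problem*, candidate $m$ regresses its own response $y_m$ on $(1,z,g_m)$. All variables are jointly Gaussian, and different responses may coincide.

Such a problem is a limit of problems of the form (2). For $\vartheta>0$ and further independent standard normal variables $u_m'$, put
$$y=z_1/\vartheta,\qquad x^{(m)}=y-y_m-\vartheta u_m' .$$
Let model $m$ consist of $(1,x^{(m)},z_2,\dots,z_j,g_m)$. The response $y$ and all non-constant regressors are jointly non-degenerate, so (2) holds.

Fitting model $m$ to $y$ gives the same residuals and prediction errors as regressing $y_m+\vartheta u_m'$ on
$$(1,\ z_1-\vartheta y_m-\vartheta^2u_m',\ z_2,\dots,z_j,\ g_m).$$
For fixed $n$ and $\vartheta\to0$, all of $\mathrm{RSS}(m)$, $\delta^2(m)$ and $\rho^2(m)$ therefore converge almost surely to their auxiliary values, and $\sigma^2(m)$ converges as well. The data are a randomized function of the auxiliary data. So a lower bound for all auxiliary selectors carries over, once $\vartheta$ is small enough.

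For RSS-based selectors we also need convergence in total variation. In that case $s\ge1$, and our priors have finite support. The RSS vector is rational in $\vartheta$ and the underlying Gaussian variables, and it is smooth at $\vartheta=0$ for almost every sample.

At $\vartheta=0$, its $m$th entry is a non-constant function of the observations on $g_m$, which enter no other entry. Its Jacobian thus has full row rank almost everywhere. Locally, the RSS vector can then be completed to a coordinate system that depends smoothly on $\vartheta$. By change of variables, its law restricted to any fixed event converges in total variation. Applying this to the events that candidate $m$ has large auxiliary regret transfers the lower bound, uniformly over RSS-based selectors.

### Part (i)

Take $s=0$ and $\tau=(1-\epsilon/2)\Delta$. Let $y_m=(1,z^\top)\beta_m+u_m$, where the $u_m$ are independent centered normal variables, independent of $z$. They have variance one, except at a uniformly random index, where the variance is $e^{-\tau}$. That index is $m_0$. Let the $\beta_m$ be independent $N(0,A^2I)$.

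The data are equivalent to the design, the residual vectors, and the estimates $\hat\beta_m$. As $A\to\infty$, the estimates become independent of the design, the errors and $m_0$, in total variation. The losses do not involve the $\beta_m$. So we may assume that $\check m$ uses only the design, the residuals and independent randomness.

Given the design and $m_0$, the residuals are independent of the errors $\hat\beta_m-\beta_m$. All candidates have the same design, so $\delta^2(\check m)/\sigma^2(\check m)$ has the law in (3). Hence
$$\log\frac{\delta^2(\check m)}{\rho^2(m_0)}=\tau\,1\{\check m\ne m_0\}+O_P(d^{-1/2}).$$

Let $\ell_m$ be the log-likelihood ratio of variance $e^{-\tau}$ to variance one, based on the $m$th residual vector. Changing measure to the case where all variances equal one gives, for every $a$,
$$P(\check m=m_0)\le P(\ell_{m_0}>a)+e^a/M .$$
Here $\ell_{m_0}\sim d\tau/2-(1-e^{-\tau})\chi^2_d/2$. Its mean is $d\psi(\tau)\le(1-\epsilon/2)L$ by convexity, and its variance is $O(L)$. With $a=(1-\epsilon/4)L$, both terms tend to zero.

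### Construction for parts (ii) and (iii)

Take $s=\lfloor d\gamma/(3-\gamma)\rfloor$ and $D=d+s=N-j$, so that $d/D\to\kappa$. Independently declare each model *good* with probability $p$, and *ordinary* otherwise.

Let $u_0,\dots,u_M$ be independent standard normal variables, independent of the regressors. Put $y_m=e^{-\tau/2}u_0$ for good models and $y_m=u_m$ for ordinary ones. The values of $p$ and $\tau\asymp r$ are chosen below.

Given the types, the $\delta^2$ of an ordinary model is independent of the whole RSS vector. Indeed, the law of that vector is unchanged when we condition on the model's design and fitted coefficients. So for every RSS-based $\check m$, on the event that $\check m$ is ordinary,
$$\log\delta^2(\check m)=\log(N/d)+O_P(n^{-1/2}).\tag{11}$$

For two distinct good models, we have $c=1$, $b=b'=d/N$ and $bt=d/D$. Therefore $bS\to(3-\gamma)\kappa^2-2\kappa^3=\kappa^3$, and (5) gives
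$$\operatorname{Var}(\xi_m-\xi_{m'})\sim\frac{4(1-\kappa)}d,\qquad\operatorname{Var}(\eta_m-\eta_{m'})\sim\frac{4(T-\kappa)}d.\tag{12}$$
For two distinct ordinary models, $c=0$ and $\operatorname{Var}(\xi_m-\xi_{m'})\sim4/d$.

### Part (ii)

Let $\theta=\kappa/T$, $p=e^{-\theta L}$ and $\tau=2(1-\epsilon)\sqrt{\theta\kappa}\,r$.

We first show that no good model can be found. Condition on the observations of $z$ and $u_0$, and let $V$ be the RSS from regressing $e^{-\tau/2}u_0$ on $(1,z)$. The pairs consisting of type and RSS are then independent across models.

An ordinary RSS is $\chi^2_d$. A good one is $V\cdot\mathrm{Beta}(d/2,s/2)$, which is the law of $\chi_d^2$ given $\chi^2_d+\chi^2_s=V$. With $f_l$ the $\chi^2_l$ density, the likelihood ratio at $x$ is $f_s(V-x)/f_D(V)$.

Now $\log(D/V)=\tau+O_P(n^{-1/2})$ and $s\asymp D$. By Stirling's formula,
$$\sup_x\frac{f_s(V-x)}{f_D(V)}=O_P(1)\,e^{D\psi(\log(D/V))}=e^{(1-\epsilon)^2\theta L+o_P(L)} .$$
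Multiplying by the prior odds $p/(1-p)$ shows that the posterior odds of being good tend to zero, simultaneously for all models. So $\check m$ is ordinary with probability tending to one, and (11) applies.

There are $e^{(1-\theta+o_P(1))L}$ good models. By (4), (12) and Lemma 6(b),
$$\log\rho^2(m_*)\le\log(N/d)-\tau-2\sqrt{(1-\theta)(T-\kappa)}\,r+o_P(r).$$
The regret is therefore at least $2r(T-\epsilon\kappa)/\sqrt T-o_P(r)$. Since $\kappa<T$, this proves (ii).

### Part (iii)

Let $p=1/2$ and $\tau=2(1-\sqrt{1-\kappa}-\epsilon/2)\,r$. By (4), (12) and Lemma 6(b), the minimum of $\log\hat\rho^2(m)-\log(N/d)$ is

- $-2r+o_P(r)$ over the ordinary models;
- $-\tau-2\sqrt{1-\kappa}\,r+o_P(r)=-(2-\epsilon)r+o_P(r)$ over the good models.

So $\hat m$ is ordinary with probability tending to one. By (11) and Lemma 6(b), its regret is at least
$$\tau+2\sqrt{T-\kappa}\,r-o_P(r)=(2C_\gamma-\epsilon)\,r-o_P(r).$$
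Since $C_\gamma>1$, this proves (iii). ∎
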